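# Sharp Thresholds for Adaptive Incentive Design in Diagonally Dominant Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** If players can learn the equilibrium under every fixed incentive, can a planner who slowly charges them their externalities learn the optimal incentive? We answer this question for atomic games in which each marginal cost has a dominant diagonal with ratio $\rho<1$, so that best responses contract, and the planner minimizes the squared distance to a target. For linear best responses the answer is known to be yes. For nonlinear ones there is a sharp threshold. When all players have the same constant curvature in their own strategy, the two-timescale dynamics reach the social optimum in every such game if and only if $\rho\le 0.7968\ldots$, the positive root of $1-\rho=e^{-2\rho}$. The threshold drops to an explicit constant near $0.743$ when the curvatures differ across players, and to $1/2$ when they need not be constant. Above each threshold we construct a smooth game of strategic complements whose incentives are attracted to a periodic orbit, however slowly the planner moves. We apply the results to (i) networked aggregative games with nonlinear peer effects and (ii) Cournot competition with differentiated goods.

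## 1. Introduction

A planner who cannot compute the equilibrium of a game can still measure the externalities of current play. Maheshwari, Kulkarni, Wu and Sastry [10] turned this observation into an adaptive mechanism. Players revise their strategies on a fast timescale, while the planner slowly moves each marginal tax toward the corresponding externality. Every fixed point is socially optimal. Convergence requires both that the players learn under fixed incentives and that the slow dynamics of the incentives be globally stable.

In the linear networked aggregative games of [10, Sec. 4.1], one spectral condition delivers both requirements. The players' dynamics are governed by a matrix, the planner's by its inverse, and inversion preserves stability. We ask how much of this survives when best responses are nonlinear. We take the setting most favorable to the players: games with a dominant diagonal, a classical condition for uniqueness, stability and dominance solvability [6, 14]. In these games best responses are a contraction with some modulus $\rho<1$, and every linearization of the planner's dynamics is stable (Proposition 1).

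The answer depends on $\rho$ and on the curvature of each player's cost in their own strategy. We prove global convergence for $\rho$ up to and including the following thresholds (Theorem 1), and construct attracting cycles for every larger $\rho<1$ (Theorem 2).

| Own curvature | Threshold |
|---|---|
| one constant for all players, as in [10, Sec. 4.1] | $\rho_1=0.7968\ldots$ |
| one constant for each player | $\rho_2\approx0.743$ |
| not necessarily constant | $\rho_3=1/2$ |

Earlier guarantees rest on other kinds of structure. The general theorem of [10] assumes that the slow dynamics are cooperative or have a Lyapunov function. Its journal version [11] obtains global convergence in aggregative games with linear aggregation and local convergence in routing games. Closest to our work, Vasileiou, Zhang and Zhang [16] study the same slow dynamics under the name *social-gradient flow*. They show that a strongly convex social cost is a Lyapunov function when the game is strongly monotone, and they suggest relaxing that assumption. Our games need not be monotone, even after reweighting the players (Sec. 4.1).

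The slow dynamics are also those of low-gain integral control. The standard conditions there ask that the equilibrium map be monotone [4] or generate a contracting flow [15], whereas diagonal dominance constrains the *inverse* of that map. Our question is thus a nonlinear relative of the inverse generator problem for semigroups [3]. Stable Jacobians are known not to imply global stability in dimension three or more [2, 12]. To our knowledge, neither the cycles in diagonally dominant games nor the thresholds have appeared before.

Our proofs track how far the strategy profile moves over each time lag. This leads to an eigenvalue problem for moduli of continuity, in the spirit of their use for nonlocal equations [9]. To construct cycles, we embed a metric circle in $\ell_\infty^N$ in the manner of Fréchet [5], and complete it to a game by McShane's extension formula [13].

Sec. 2 sets up the games and the dynamics. Sec. 3 states the results, Sec. 4 applies them, and Sec. 5 concludes. All proofs are in Appendix A.

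**Notations.** We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, $D_j$ for $\partial/\partial x_j$, and $\mathbf 1$ for the all-ones vector. Smooth means $C^\infty$. Discrete time is $k$ and continuous time is $t$.

## 2. Model

### 2.1. Static games

Each of $n$ players chooses $x_i\in\mathbb R$ and has a $C^2$ cost $\ell_i(x)$, with marginal cost $F_i=D_i\ell_i$. Under the incentive vector $p\in\mathbb R^n$, player $i$ minimizes $\ell_i(x)+p_ix_i$.

**Assumption 1.** There are constants $0<\underline m\le\overline m$ and $\rho\in(0,1)$ such that, for all $i$ and $x$,
$$\underline m\le D_iF_i(x)\le\overline m,\qquad \sum_{j\ne i}|D_jF_i(x)|\le\rho\,D_iF_i(x).$$

Let $\mathcal G_3(\rho)$ be the class of all such games, with any finite number of players. Let $\mathcal G_2(\rho)$ consist of those in which each curvature $D_iF_i$ is constant, and $\mathcal G_1(\rho)$ of those in which these constants are equal. In all three classes, $F_i$ may be nonlinear in $x_{-i}$. Each game has a unique Nash equilibrium $x^*(p)$ for each $p$ (Proposition 1).

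Following [10, Sec. 4.1], the planner has a target $\xi\in\mathbb R^n$ and the social cost $\Phi(x)=\frac12\sum_i(x_i-\xi_i)^2$. The vector of *externalities* is
$$e(x)=\nabla\Phi(x)-F(x)=x-\xi-F(x).$$

### 2.2. Learning dynamics

The strategy and incentive updates of [10] are
$$x_{k+1}=(1-\gamma_k)x_k+\gamma_kf(x_k,p_k),\qquad p_{k+1}=(1-\beta_k)p_k+\beta_ke(x_k).\tag{1}$$

**Assumption 2.** The step sizes satisfy $\gamma_k,\beta_k\in(0,1)$, $\sum_k\beta_k=\infty$ and $\beta_k/\gamma_k\to0$.

**Assumption 3.** For some $\nu\in[0,1)$, we have $\|f(x,p)-x^*(p)\|\le\nu\|x-x^*(p)\|$ for all $x,p$.

Assumption 2 covers all step sizes allowed in [10]. Assumption 3 covers both rules singled out there: the equilibrium update, with $\nu=0$, and the best response update, with $\nu=\rho$.

## 3. General results

### 3.1. Fixed point analysis

The slow dynamics associated with (1) are $\dot p=e(x^*(p))-p$. Since $F(x^*(p))=-p$, they read
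$$\dot p=x^*(p)-\xi.\tag{2}$$

**Proposition 1.** *Under Assumptions 1 and 3, the equilibrium $x^*(p)$ exists and is unique, and $x^*$ is a bi-Lipschitz $C^1$ diffeomorphism of $\mathbb R^n$. The only fixed point of (1) is $(\xi,p^\dagger)$, where $p^\dagger=-F(\xi)$. At every $p$, all eigenvalues of the Jacobian of (2) have negative real part.*

Thus $p^\dagger$ is always locally stable, and it is globally stable when $F$ is affine. The thresholds below cannot be detected from the eigenvalues of any linearization.

### 3.2. Convergence to the optimal incentive mechanism

Let $\rho_1$ be the root of $1-\rho=e^{-2\rho}$ in $(0,1)$, let $\rho_3=1/2$, and define $\rho_2$ by
$$\frac1{\rho_2}=\min_{0\le\alpha\le1}\ \sup_{\lambda>0}R(\alpha,\lambda),$$
where
$$R(\alpha,\lambda)=e^{-\lambda}+\int_0^1\lambda e^{-\lambda s}s^\alpha\,ds+(1-e^{-\lambda})\int_0^\infty\lambda e^{-\lambda s}s^\alpha\,ds.$$
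Numerically $\rho_2\approx0.743$. The proofs use only the exact definition.

**Theorem 1.** *Let $j\in\{1,2,3\}$ and $\rho\le\rho_j$. For every game in $\mathcal G_j(\rho)$ and every target $\xi$, there are $C,c>0$ such that all solutions of (2) satisfy*
$$\|p(t)-p^\dagger\|\le Ce^{-ct}\|p(0)-p^\dagger\|,\qquad t\ge0.$$
*Under Assumptions 2 and 3, the dynamics (1) converge to $(\xi,p^\dagger)$ from every initial condition. If $j=1$ and $\rho<\rho_1$, then $C$ and $c$ depend only on $\rho$ and the common curvature.*

To see where the constants come from, note that the planner gradually cancels any lasting pressure that others exert on a player. If that pressure then reverses, the outdated incentive pushes in the same direction as the new pressure. A swing in pressure can therefore be doubled, which explains the value $1/2$.

A cycle, however, must sustain itself over all time lags at once. With a common constant curvature, doubling cannot occur at all lags together. The best uniform amplification is $1/\rho_1$, and it is attained by the modulus of continuity
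$$d_\rho(\tau)=\frac1\rho\ln\frac{1-\rho e^{-\tau}}{1-\rho}\tag{3}$$
at $\rho=\rho_1$. Unequal curvatures let different players amplify different lags, which lowers the threshold.

### 3.3. Cycles above the thresholds

Call a $C^2$ function a *nonlinear average* if its gradient is everywhere a probability vector.

**Theorem 2.** *Let $j\in\{1,2,3\}$, $\rho_j<\rho<1$ and $\xi=0$. There is a smooth game in $\mathcal G_j(\rho)$ of the form*
$$\ell_i(x)=h_i\big(x_i-\rho z_i(x_{-i})\big),\tag{4}$$
*with strongly convex $h_i$ and nonlinear averages $z_i$, for which (2) has a nonconstant, locally exponentially attracting periodic orbit $\Gamma$. For $j=1$ one can take $h_i(u)=u^2/2$.*

*Moreover, for every $f$ satisfying Assumption 3, there are $\delta>0$ and a nonempty open set $U\subset\mathbb R^{2n}$ with the following property. Suppose that Assumption 2 holds, that $\beta_k\le\delta\gamma_k$ for all $k\ge k_0$, and that $(x_{k_0},p_{k_0})\in U$. Then*
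$$\operatorname{dist}(p_k,\Gamma)\to0,\qquad\|x_k-x^*(p_k)\|\to0,\qquad\liminf_{k\to\infty}\Phi(x_k)>\min\Phi.$$

The games (4) have strategic complements, and the players track the equilibrium with vanishing error. The failure lies in the incentive update, and slowing that update does not remove it.

## 4. Applications

### 4.1. Atomic networked aggregative games

Consider the costs
$$\ell_i(x)=\tfrac12x_i^2-\mu x_iz_i(x_{-i}),\qquad0<\mu<1,\tag{5}$$
where the $z_i$ are nonlinear averages. Linear averages fall under [10, Sec. 4.1]. Nonlinear ones describe social norms that give extra weight to the most or least active peers; see [1].

These games need not be monotone. Take $z_i=\ln\big(\frac1{n-1}\sum_{j\ne i}e^{x_j}\big)$ with $(n-1)\mu^2>4$. Given any weights $c_i>0$, let player $j$ have the smallest one, and put $v_j=1$ and $v_i=\mu/2$ for $i\ne j$. As $x_j\to\infty$,
$$\sum_ic_iv_i\big(DF(x)v\big)_i\ \longrightarrow\ c_j\Big(1-\frac{\mu^2}2\Big)-\frac{\mu^2}4\sum_{i\ne j}c_i<0.$$

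We also allow the planner to add a standing surcharge $\frac\kappa2(x_i-\xi_i)^2$, with $\kappa\ge0$, to each cost, and to run (1) on the resulting game. The surcharge vanishes at the optimum.

**Proposition 2.** *Fix $\mu$ and $\kappa$. The dynamics (1) converge to the social optimum for all $n$, all nonlinear averages, all targets, all initial conditions and all updates satisfying Assumptions 2 and 3 if and only if $\mu\le(1+\kappa)\rho_1$.*

Without a surcharge, the mechanism therefore tolerates peer effects up to exactly $\rho_1$. The least surcharge that works for every $\mu<1$ is $\kappa=1/\rho_1-1\approx0.255$.

### 4.2. Atomic Cournot competition

Firm $i$ sells the quantity $x_i$ at the price $\theta_i(x_{-i})-\delta_ix_i$, where $\delta_i>0$ and $\theta_i$ is $C^2$. Its production cost $C_i$ is convex and $C^2$, with bounded second derivative. Thus $\ell_i=C_i(x_i)-x_i(\theta_i-\delta_ix_i)$. We impose no sign constraint on quantities, and the planner has production targets $\xi$.

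**Proposition 3.** *Suppose that $\sum_{j\ne i}|D_j\theta_i|\le\delta_i$ everywhere, for all $i$. Under Assumptions 2 and 3, the dynamics (1) converge to $(\xi,p^\dagger)$ from every initial condition.*

The hypothesis says that a firm's own output affects its price at least as much as all other outputs together. Substitutes and complements may be mixed freely. This result uses the endpoint $\rho=1/2$ of Theorem 1.

## 5. Conclusion

Contracting best responses guarantee that players learn, but they do not guarantee that an externality-based planner does. We have determined exactly how much contraction the planner needs in three nested classes of games. The thresholds are uniform in the number of players, and we have not estimated how many players our cycles require. The thresholds for a fixed number of players, and for other social costs, remain open.

## Appendix A. Proofs

### A.1. Proof of Proposition 1

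The best response is the unique solution of $F_i(\mathrm{BR}_i,x_{-i})=-p_i$. By the implicit function theorem it is $C^1$ and $\rho$-Lipschitz in $x_{-i}$, and
$$-\partial\mathrm{BR}_i/\partial p_i\in[1/\overline m,\,1/\underline m].$$
The contraction principle gives a unique equilibrium $x^*(p)$, which is Lipschitz in $p$ with constant $K=1/(\underline m(1-\rho))$. Its inverse is $-F$, which is $2\overline m$-Lipschitz.

By Gershgorin's theorem, the eigenvalues of $DF$ have positive real part. Hence $x^*$ is $C^1$, and the eigenvalues of $Dx^*=-(DF)^{-1}$ have negative real part. Finally, Assumption 3 shows that $f(x,p)=x$ exactly when $x=x^*(p)$. In that case $e(x)=p$ exactly when $x=\xi$. ∎

### A.2. From the slow dynamics to the discrete-time dynamics

Let $\varphi_t$ be the flow of (2). It is defined for all real $t$.

**Lemma 1.** *Let Assumptions 1–3 hold, and let $\Gamma$ be a compact invariant set of (2). Suppose that, for some $C_0,c_0>0$ and $r_0\in(0,\infty]$,*
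$$\operatorname{dist}(\varphi_tp,\Gamma)\le C_0e^{-c_0t}\operatorname{dist}(p,\Gamma)\quad\text{whenever }t\ge0,\ \operatorname{dist}(p,\Gamma)<r_0.\tag{6}$$

*(i) If $\Gamma=\{p^\dagger\}$ and $r_0=\infty$, then (1) converges to $(\xi,p^\dagger)$ from every initial condition.*

*(ii) There are $\delta>0$ and a nonempty open set $U$, independent of the step sizes, such that the following holds. If $\beta_k\le\delta\gamma_k$ for $k\ge k_0$ and $(x_{k_0},p_{k_0})\in U$, then $\operatorname{dist}(p_k,\Gamma)\to0$ and $\|x_k-x^*(p_k)\|\to0$.*

*Proof.* Choose $T>0$ with $C_0e^{-c_0T}<e^{-K}$, and put $V(p)=\int_0^T\operatorname{dist}(\varphi_tp,\Gamma)\,dt$. The maps $\varphi_{\pm t}$ are $e^{Kt}$-Lipschitz and preserve $\Gamma$. So $V$ is Lipschitz and lies between two positive multiples of $\operatorname{dist}(\cdot,\Gamma)$. For $0<\beta\le1$ and $\operatorname{dist}(p,\Gamma)<r_0$,
$$V(\varphi_\beta p)-V(p)=\int_0^\beta\big[\operatorname{dist}(\varphi_{T+t}p,\Gamma)-\operatorname{dist}(\varphi_tp,\Gamma)\big]dt\le-c\beta V(p),$$
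with a constant $c\in(0,1)$.

Write $V_k=V(p_k)$, $y_k=x^*(p_k)-\xi$ and $\varepsilon_k=\|x_k-x^*(p_k)\|$. Since $e$ is Lipschitz, $p_{k+1}=p_k+\beta_ky_k+O(\beta_k\varepsilon_k)$. Also $\varphi_{\beta_k}p_k=p_k+\beta_ky_k+O(\beta_k^2\|y_k\|)$. Hence, while $\operatorname{dist}(p_k,\Gamma)<r_0$,
$$\begin{aligned}V_{k+1}&\le(1-c\beta_k)V_k+C\beta_k(\beta_k\|y_k\|+\varepsilon_k),\\ \varepsilon_{k+1}&\le(1-(1-\nu)\gamma_k)\varepsilon_k+C\beta_k(\|y_k\|+\varepsilon_k).\end{aligned}$$

In case (i), $\|y_k\|\le C'V_k$ for a constant $C'$. Put $W_k=V_k+c\,\varepsilon_k/(2CC')$. Assumption 2 gives $W_{k+1}\le(1-c\beta_k/4)W_k$ for large $k$, so $W_k\to0$.

In case (ii), choose $v_0>0$ such that $V(p)<v_0$ implies $\operatorname{dist}(p,\Gamma)<r_0$. Let $Y$ bound $\|x^*(p)-\xi\|$ on this sublevel set. Put $\bar\varepsilon=cv_0/(2C)$ and
$$U=\{(x,p):V(p)<v_0,\ \|x-x^*(p)\|<\bar\varepsilon\}.$$
Choose $\delta$ with $C\delta Y\le cv_0/2$ and $C\delta(Y+\bar\varepsilon)\le(1-\nu)\bar\varepsilon$. The two inequalities show that the iterates stay in $U$.

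A nonnegative sequence with $s_{k+1}\le(1-a_k)s_k+o(a_k)$, where $a_k\in(0,1)$ and $\sum a_k=\infty$, tends to zero. Apply this first to $\varepsilon_k$ and then to $V_k$. ∎

### A.3. Proof of Theorem 1

**Step 1: Reduction to a limit curve.** Along a solution of (2), put $y(t)=x^*(p(t))-\xi$. Then $\|\dot y\|\le K\|y\|$. It suffices to find $T>0$ and $\theta<1$ such that all solutions satisfy
$$\|y(t)\|\le\theta\max_{t-T\le s\le t}\|y(s)\|\quad\text{for all }t.\tag{7}$$
Indeed, choose $c>0$ with $\theta e^{cT}<1$. The maximum of $e^{cs}\|y(s)\|$ over any interval $[0,t]$ is then attained in $[0,T]$, so it is at most $e^{(c+K)T}\|y(0)\|$. Proposition 1 transfers this bound to $p$, and Lemma 1(i) gives the convergence of (1).

Suppose that (7) fails for all $T$ and $\theta$. Then there are solutions $y^k$ with
$$M_k=\max_{[-k,0]}\|y^k\|>0,\qquad\|y^k(0)\|>(1-1/k)M_k.$$
The functions $y^k/M_k$ are $K$-Lipschitz on $[-k,0]$. A subsequence converges locally uniformly to a $K$-Lipschitz *limit curve* $y:(-\infty,0]\to\mathbb R^n$ with
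$$\|y(t)\|\le\|y(0)\|=1.$$
We rule out this curve in each class.

**Step 2: The class $\mathcal G_3$.** Along a solution, put $u_i=\mathrm{BR}_i(\xi_{-i},p_i)-\xi_i$ and $b=y-u$. Then
$$\|b\|\le\rho\|y\|,\qquad\dot u_i=-a_i(t)(u_i+b_i),\qquad a_i(t)\in[1/\overline m,\,1/\underline m].$$
Along a further subsequence, $u^k/M_k$ converges locally uniformly and $a^k$ converges weak-$*$. So these relations hold for the limit curve, with measurable $a_i$ and continuous $u,b$. Since $u$ is bounded,
$$u_i(0)=-\int_{-\infty}^0a_i(s)\exp\Big(-\int_s^0a_i\Big)\,b_i(s)\,ds.$$
This is an average of $-b_i$ with a positive density, and $|b_i|\le1/2$.

Choose $i$ with $|y_i(0)|=1$, say $y_i(0)=1$. Then $b_i(0)=u_i(0)=1/2$. The value of $u_i(0)$ forces $b_i=-1/2$ almost everywhere on $(-\infty,0)$. This contradicts the continuity of $b_i$.

**Step 3: An identity for constant curvatures.** Suppose that $D_iF_i=1/w_i$. Then $F_i=(x_i-B_i(x_{-i}))/w_i$ for a $\rho$-Lipschitz map $B$. Now put $b(t)=B(x^*(p(t)))$. From $x_i^*=B_i(x^*)-w_ip_i$ we get
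$$\dot y_i=\dot b_i-w_iy_i,\qquad\|b(t)-b(s)\|\le\rho\|y(t)-y(s)\|.$$
Both relations pass to the limit curve, with $b_i(t)=y_i(t)+w_i\int_0^ty_i$.

For scalar locally Lipschitz functions with $\dot y=\dot b-wy$, variation of constants and integration by parts give
$$y(t)=e^{-w\tau}y(t-\tau)+e^{-w\tau}[b(t)-b(t-\tau)]+\int_0^\tau we^{-w\sigma}[b(t)-b(t-\sigma)]\,d\sigma.\tag{8}$$
If $y$ and $b$ are bounded in the past, letting $\tau\to\infty$ gives
$$y(t)=\int_0^\infty we^{-w\sigma}[b(t)-b(t-\sigma)]\,d\sigma.\tag{9}$$

**Step 4: The class $\mathcal G_2$.** The function $\sup_\lambda R(\cdot,\lambda)$ is lower semicontinuous, so it has a minimizer $\alpha$. We have
$$R(0,\lambda)=2-e^{-\lambda},\qquad R(1,\lambda)=\frac{2(1-e^{-\lambda})}\lambda,\qquad R(\tfrac12,\lambda)\le1+\frac{\sqrt\pi}2,$$
where the last bound uses $1-e^{-\lambda}\le\sqrt\lambda$. The first two functions have supremum $2$. Hence $0<\alpha<1$ and $\rho_2>1/2$.

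For the limit curve, let $\Omega(\tau)=\sup_{t\le0}\|y(t)-y(t-\tau)\|$. This function is continuous and at most $\min(2,K\tau)$. By (9), it is not identically zero. Subtract $y_i(t-\tau)$ from both sides of (8), and bound $y_i(t-\tau)$ on the right by (9). This gives
$$\Omega(\tau)\le\rho\max_i\Big[e^{-w_i\tau}\Omega(\tau)+\int_0^\tau w_ie^{-w_i\sigma}\Omega(\sigma)\,d\sigma+(1-e^{-w_i\tau})\int_0^\infty w_ie^{-w_i\sigma}\Omega(\sigma)\,d\sigma\Big].$$

The ratio $\Omega(\tau)/\tau^\alpha$ attains its maximum $S>0$ at some $\tau_*>0$. Also $\Omega(\sigma)<S\sigma^\alpha$ for large $\sigma$. Therefore
$$\Omega(\tau_*)<\rho S\tau_*^\alpha\max_iR(\alpha,w_i\tau_*)\le\frac\rho{\rho_2}\,\Omega(\tau_*),$$
which is impossible for $\rho\le\rho_2$.

**Step 5: The class $\mathcal G_1$.** Rescale time so that all $w_i=1$. The function $d=d_\rho$ in (3) has derivative $1/(e^\tau-\rho)$. Differentiation verifies that
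$$(1-\rho e^{-\tau})d(\tau)=(1-e^{-\tau})+\rho\int_0^\tau e^{-\sigma}d(\sigma)\,d\sigma.\tag{10}$$
Its limit $d(\infty)=-\ln(1-\rho)/\rho$ is strictly increasing in $\rho$, and equals $2$ at $\rho_1$.

Fix $t$ and put $\Delta(\tau)=\|y(t)-y(t-\tau)\|$. By (8),
$$(1-\rho e^{-\tau})\Delta(\tau)\le(1-e^{-\tau})\|y(t-\tau)\|+\rho\int_0^\tau e^{-\sigma}\Delta(\sigma)\,d\sigma.\tag{11}$$
If $\|y\|\le1$ on $[t-T,t]$, Gronwall's inequality applied to $(\Delta-d)_+$ gives $\Delta\le d$ on $[0,T]$. Then (8) and (10) yield
$$\|y(t)\|\le e^{-T}+\rho e^{-T}d(T)+\rho\int_0^Te^{-\sigma}d(\sigma)\,d\sigma=d(T)-1+2e^{-T}.$$
For $\rho<\rho_1$ and large $T$, the right side is less than $1$. The relations of Step 3 are homogeneous in $(y,b)$, so (7) follows. In rescaled time, $T$ and $\theta$ depend only on $\rho$. This also proves the last assertion of the theorem.

Finally, let $\rho=\rho_1$ and consider the limit curve. Letting $\tau\to\infty$ in (10) gives
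$$\rho_1\int_0^\infty e^{-\sigma}d(\sigma)\,d\sigma=1.\tag{12}$$
At any time $t$ with $\|y(t)\|=1$, equation (9) gives $1\le\rho_1\int_0^\infty e^{-\sigma}\Delta(\sigma)\,d\sigma$. Since $\Delta\le d$, it follows that $\Delta=d$. Comparing (10) with (11) then gives $\|y(t-\tau)\|=1$ for all $\tau>0$.

Apply this first at $t=0$ and then at every $t\le0$. We obtain $\|y(t)-y(s)\|=d(|t-s|)$ for all $s,t\le0$. The points $y(-1),y(-2),\ldots$ thus lie in the unit ball of $\mathbb R^n$ at mutual distances at least $d(1)>0$. This contradicts compactness. ∎

### A.4. Proof of Theorem 2

We first study a single player exposed to a periodic pressure, and then connect finitely many such players into a game.

A *modulus* is a smooth, concave, nondecreasing function $d$ on $[0,\infty)$ with $d(0)=0$ and $d'(0)>0$. It is subadditive, and $d(\tau)\le d'(0)\tau$. Let $\mathbb T=\mathbb R/L\mathbb Z$, and let $|t|_L$ be the distance from $t$ to $L\mathbb Z$.

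An *input* is a function $b:\mathbb T\to\mathbb R$ with $|b(t)-b(s)|\le d(|t-s|_L)$. A *response* is a smooth function $g:\mathbb R\to\mathbb R$ whose derivative lies between two positive constants. The equation
$$\dot q=-(g(q)+b)$$
has a unique $L$-periodic solution, because its time-$L$ map is a contraction. We call $y=g(q)+b$ the *output*. Both $q$ and $y$ depend continuously on $b$ and $g$ under uniformly small perturbations. If $g(q)=wq$, then $\dot y=\dot b-wy$, so (8) and (9) apply.

**Lemma 2.** *Let $0<r<\rho<1$, let $d$ be a modulus, and let $\mathcal F$ be a set of responses containing the identity. Suppose that:*

*(H1) $d'(0)+\int_0^\infty e^{-\sigma}d'(\sigma)\,d\sigma>d'(0)/r$.*

*(H2) For all large $L$ and every $\tau\in(0,L/2]$, some input and some response in $\mathcal F$ give an output with $y(\tau)-y(0)>d(\tau)/r$.*

*Then there is a smooth game of the form (4) for which (2), with $\xi=0$, has a nonconstant periodic orbit satisfying (6). Each $h_i'$ is the inverse of $g$ or of $q\mapsto-g(-q)$, for some $g\in\mathcal F$.*

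*Proof.* **Step 1: Clock coordinates.** Let $u_0$ be the output of the input $b_0(t)=d(|t|_L)$ with the identity response. Then $u_0(t)=\int_0^\infty e^{-v}b_0'(t-v)\,dv$ and $u_0'=b_0'-u_0$. Put
$$G(\sigma)=\int_0^\infty e^{-v}d'(\sigma+v)\,dv.$$
This function is nonnegative and nonincreasing, with $G(0)>0$ and $G'=G-d'$.

As $L\to\infty$, we have $u_0(-\sigma)\to-G(\sigma)$ for $\sigma\ge0$ and $u_0'(-\sigma)\to G'(\sigma)$ for $\sigma>0$. Also $|u_0'|\le2d'(0)$ and
$$\int_0^\infty e^{-\sigma}|G'(\sigma)|\,d\sigma=G(0)-\int_0^\infty e^{-\sigma}G(\sigma)\,d\sigma<G(0).$$
By (H1) and dominated convergence, we can fix $L$ so large that (H2) holds and
$$u_0'(0+)>d'(0)/r,\qquad\int_0^\infty e^{-\sigma}|u_0'(-\sigma)|\,d\sigma<|u_0(0)|.$$
Average the translates $b_0(\cdot+v)$ against a smooth probability density supported in a short interval $(0,\epsilon)$. This gives a smooth input whose output $u$ satisfies the same two inequalities.

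Take the translates of this input by $t_j=jL/N_0$, for $1\le j\le N_0$, each with the identity response. We call these the *clock coordinates*. For a smooth probability density $\chi$ on $\mathbb T$ and large $N_0$, put
$$\psi_j(t)=\frac{\chi(t-t_j)}{\sum_l\chi(t-t_l)},\qquad\Theta(t,s)=\sum_j\psi_j(t)\,u(s-t_j).$$
By convergence of Riemann sums, $\Theta(t,s)\to\int\chi(v)u(s-t+v)\,dv$ in $C^1(\mathbb T^2)$ as $N_0\to\infty$. This limit tends to $u(s-t)$ in $C^1$ as the support of $\chi$ shrinks to $0$. We may therefore fix $\chi$ and $N_0$ such that, for all $t$,
$$\partial_2\Theta(t,t)>\frac{d'(0)}r,\qquad\int_0^\infty e^{-\sigma}|\partial_1\Theta(t,t-\sigma)|\,d\sigma<|\Theta(t,t)|.\tag{13}$$

**Step 2: Separating all pairs of times.** By (13), there is $\tau_0>0$ such that $|\Theta(t,s)-\Theta(t,t)|\ge d(|t-s|_L)/r$ whenever $|t-s|_L\le\tau_0$. Since $\psi(t)$ is a probability vector, some clock output changes by at least this amount between $s$ and $t$.

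For each pair with $|t-s|_L\ge\tau_0$, (H2) and a time shift give an output with $|y(t)-y(s)|>d(|t-s|_L)/r$. By mollification, its input may be taken smooth. The inequality persists for nearby pairs, so by compactness finitely many outputs suffice.

List these together with the clock coordinates. We obtain responses $g_1,\ldots,g_N$ and smooth curves $\bar q,\bar b,\bar y:\mathbb T\to\mathbb R^N$ with
$$\bar q'=-\bar y,\qquad\bar y_i=g_i(\bar q_i)+\bar b_i,$$
$$\|\bar b(t)-\bar b(s)\|\le d(|t-s|_L)\le r\|\bar y(t)-\bar y(s)\|.\tag{14}$$
Extend $\psi$ by zero to the other coordinates, and define
$$A(t)=\frac{\bar b'(t)\,\psi(t)^\top}{\langle\psi(t),\bar y'(t)\rangle}.$$
The denominator equals $\partial_2\Theta(t,t)$. Thus $A\bar y'=\bar b'$ and $|A_{ij}|\le r\psi_j$.

**Step 3: The interaction map.** For $0<\eta\le1-r/\rho$, to be fixed in Step 5, put
$$E_\eta=\rho\,\mathbf 1\Big((1-\eta)\psi+\frac\eta N\mathbf 1\Big)^{\!\top},\qquad\mathcal A=\frac12\begin{pmatrix}E_\eta+A&E_\eta-A\\E_\eta-A&E_\eta+A\end{pmatrix}.$$
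Let $\hat y=(\bar y,-\bar y)$ and $\hat b=(\bar b,-\bar b)$. The matrix $\mathcal A$ has positive entries and row sums $\rho$, and $\mathcal A\hat y'=\hat b'$. We claim that there is a smooth map $B:\mathbb R^{2N}\to\mathbb R^{2N}$ whose Jacobian everywhere has positive entries and row sums $\rho$, and which satisfies
$$B(\hat y(t))=\hat b(t),\qquad DB(\hat y(t))=\mathcal A(t).\tag{15}$$

Let $P$ be the orthogonal projection onto $H=\mathbf 1^\perp\subset\mathbb R^{2N}$. The set
$$\mathcal C=\Big\{Pa:\ a_j>0\text{ for all }j,\ \sum_ja_j=\rho\Big\}$$
is a bounded open convex neighborhood of $0$ in $H$. Its support function is $v\mapsto\rho\max(v)$, where $\max(v)$ denotes the largest coordinate of $v$.

By (13) and (14), $\hat y$ is an embedded closed curve in $H$. For $x\in H$ near this curve, the parameter $\pi(x)$ of the Euclidean nearest point is smooth. Fix a row $\mathcal A_i$ and set
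$$\phi(x)=\hat b_i(\pi(x))+\big\langle\mathcal A_i(\pi(x)),\,x-\hat y(\pi(x))\big\rangle.$$
On the curve we have $\phi=\hat b_i$. Since $\mathcal A\hat y'=\hat b'$, we also have $\nabla\phi=P\mathcal A_i\in\mathcal C$ there.

There are $\theta\in(0,1)$ and a compact neighborhood $Z$ of the curve in $H$ such that
$$\phi(x)-\phi(x')\le\theta\rho\max(x-x')\qquad\text{for }x,x'\in Z.$$
Otherwise there would be violating pairs converging to points of the curve, with $\theta\to1$. Distinct limit points contradict (14), because $\max(\hat y(t)-\hat y(s))=\|\bar y(t)-\bar y(s)\|$ and $r<\rho$. Equal limit points contradict the mean value theorem, because near the curve $\nabla\phi$ lies in $\theta_0\mathcal C$ for some $\theta_0<1$.

The McShane extension
$$\phi_0(x)=\min_{x'\in Z}\{\phi(x')+\theta\rho\max(x-x')\}$$
agrees with $\phi$ on $Z$ and satisfies the same inequality on all of $H$. Its mollifications $\phi_\epsilon$ therefore have gradients in $\theta\overline{\mathcal C}$, and they converge uniformly to $\phi_0$.

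Take a smooth cutoff $0\le\chi_0\le1$ that is supported in the interior of $Z$ and equals $1$ near the curve. The function $\tilde\phi=\chi_0\phi_0+(1-\chi_0)\phi_\epsilon$ is smooth. Its gradient is a point of $\theta\overline{\mathcal C}$ plus $(\phi_0-\phi_\epsilon)\nabla\chi_0$, so it lies in $\mathcal C$ for small $\epsilon$. Then
$$B_i(x)=\tilde\phi(Px)+\frac\rho{2N}\langle\mathbf 1,x\rangle$$
has the claimed properties.

**Step 4: The game.** To remove self-interaction, we use three groups of $2N$ players, with profiles $x^1,x^2,x^3$. Put $g_{N+i}(q)=-g_i(-q)$ and choose $h_i$ with $h_i'=g_i^{-1}$. Player $i$ of group $a$ has the cost
$$h_i\Big(x_i^a-B_i\big(\tfrac12\textstyle\sum_{a'\ne a}x^{a'}\big)\Big).$$
This game has the form (4) and satisfies Assumption 1. With $q=-p$, the slow dynamics are $\dot q=-x$, where $x$ is the unique solution of
$$x_i^a=g_i(q_i^a)+B_i\big(\tfrac12\textstyle\sum_{a'\ne a}x^{a'}\big).$$
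By (15), taking $q^a=(\bar q,-\bar q)$ and $x^a=\hat y$ in all three groups gives a nonconstant periodic solution.

**Step 5: Stability.** We use the Andronov–Witt theorem [7, 8]: a nonconstant periodic orbit of a smooth vector field satisfies (6) if all but one of its Floquet multipliers, counted with multiplicity, lie in the open unit disk.

Averaging over the other two groups is a symmetric operator with eigenvalues $1,-\frac12,-\frac12$. The matrix $\mathcal A$ acts as $A$ on vectors $(v,-v)$ and as $E_\eta$ on vectors $(v,v)$. A constant change of basis therefore splits the variational equation into six systems in $\mathbb R^N$:
$$\dot v=-(I-M(t))^{-1}\operatorname{diag}\big(g_i'(\bar q_i(t))\big)\,v.$$
Here $M=A$ and $M=E_\eta$ occur once each, while $M=-A/2$ and $M=-E_\eta/2$ occur twice each.

Multipliers depend continuously on $\eta$, and $A$ does not involve $\eta$. It suffices to verify the criterion at $\eta=0$, with the exceptional multiplier in the system $M=A$, and then to fix a small $\eta>0$.

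At $\eta=0$, every column of $M$ outside the clock coordinates vanishes, so each system is block triangular. The non-clock diagonal block is $\dot v_i=-g_i'(\bar q_i)v_i$, which is exponentially stable. From now on, restrict all vectors and matrices to the clock coordinates. There the equation is $\dot v=-(I-M)^{-1}v$.

*Case $M=-A/2$ or $M=-E_0/2$.* We have $\|(I-M)^{-1}-I\|\le\rho/(2-\rho)<1$, so $v$ decays exponentially.

*Case $M=E_0$.* The equation is $\dot v=-v-\frac\rho{1-\rho}\langle\psi,v\rangle\mathbf 1$. Differences of coordinates decay like $e^{-t}$. Hence $\dot v_1=-v_1/(1-\rho)+O(e^{-t})$, and $v$ decays exponentially.

*Case $M=A$.* Write $(I-A)^{-1}v=\vartheta\bar y'+\omega$, with $\vartheta$ scalar and $\langle\psi,\omega\rangle=0$. On the clock coordinates, $\bar y'-\bar b'=-\bar y$. Therefore
$$v=\omega-\vartheta\bar y,\qquad\dot\omega=-\omega+\dot\vartheta\,\bar y.$$
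Solve the second equation for $e^t\omega(t)$ and pair the result with $\psi(t)$:
$$0=\langle\psi(t),\omega(0)\rangle+\int_0^te^s\,\Theta(t,s)\,\dot\vartheta(s)\,ds.$$
Differentiating in $t$ gives
$$\Theta(t,t)\dot\vartheta(t)=-e^{-t}\langle\psi'(t),\omega(0)\rangle-\int_0^te^{-\sigma}\partial_1\Theta(t,t-\sigma)\,\dot\vartheta(t-\sigma)\,d\sigma.$$
By (13) and compactness, there are $c,\theta_1\in(0,1)$ such that
$$\int_0^\infty e^{-(1-c)\sigma}|\partial_1\Theta(t,t-\sigma)|\,d\sigma\le\theta_1|\Theta(t,t)|\quad\text{for all }t.$$
Also $|\Theta(t,t)|$ is bounded away from zero. So $Q(t)=\max_{0\le s\le t}e^{cs}|\dot\vartheta(s)|$ satisfies $Q\le C+\theta_1Q$, and $\dot\vartheta$ decays exponentially.

It follows that $\vartheta(t)\to\vartheta_\infty$ and $\omega(t)\to0$. Hence $v(lL)\to-\vartheta_\infty\bar y(0)$ as the integer $l$ tends to infinity. The powers of the monodromy matrix thus converge to a matrix of rank at most one. All of its eigenvalues, except at most one, therefore lie in the open unit disk. ∎

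*Proof of Theorem 2.* Fix $r\in(\rho_j,\rho)$, and note that $r>1/2$. Let $\mathcal F$ consist of the identity if $j=1$, of all linear responses if $j=2$, and of all responses if $j=3$. The game of Lemma 2 then belongs to $\mathcal G_j(\rho)$. Since $p^\dagger\notin\Gamma$, Lemma 1(ii) gives all assertions about (1). It remains to find a modulus satisfying (H1) and (H2).

For $0<\tau\le L/2$, consider
$$b_\tau(s)=\max\big\{d(\tau)-d(|s-\tau|_L),\ d(\operatorname{dist}_{\mathbb T}(s,[0,\tau]))\big\}.$$
This is an input, because $d$ is nondecreasing and subadditive. It is nonnegative, equals $d(\tau)-d(\tau-s)$ on $[0,\tau]$, and satisfies $b_\tau(-\sigma)\ge d(\sigma)$ for $0\le\sigma\le L/4$. With the response $g(q)=wq$, equations (9) and (8) give
$$-y(0)\ge S_w:=\int_0^{L/4}we^{-w\sigma}d(\sigma)\,d\sigma$$
and
$$y(\tau)-y(0)\ge e^{-w\tau}d(\tau)+\int_0^\tau we^{-w\sigma}d(\sigma)\,d\sigma+(1-e^{-w\tau})S_w.\tag{16}$$

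**The class $\mathcal G_1$.** Take $d=d_{\rho_1}$ and $w=1$. By (12) and integration by parts, the left side of (H1) equals
$$\frac1{1-\rho_1}+\frac1{\rho_1}=\frac{d'(0)}{\rho_1}>\frac{d'(0)}r.$$
We have $1-e^{-\tau}\le d(\tau)\le2$, so (12) gives $S_1\ge1/\rho_1-2e^{-L/4}$. By (10), the right side of (16) is at least $(1/\rho_1-2e^{-L/4})\,d(\tau)$. This proves (H2).

**Long lags for $\mathcal G_2$ and $\mathcal G_3$.** Both moduli chosen below satisfy $d(s\tau)/d(\tau)\to1$ as $\tau\to\infty$, for each $s>0$. Take $w=\lambda/\tau$ and use $L/4\ge\tau/2$. The right side of (16), divided by $d(\tau)$, is at least
$$(2-e^{-\lambda})\int_0^{1/2}\lambda e^{-\lambda s}\frac{d(s\tau)}{d(\tau)}\,ds.$$
As $\tau\to\infty$, this tends to $(2-e^{-\lambda})(1-e^{-\lambda/2})$, which exceeds $1/r$ for large $\lambda$. Hence there is $\tau_1$, independent of $L$, such that linear responses give (H2) for $\tau\ge\tau_1$.

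**The class $\mathcal G_2$.** Let $a:\mathbb R\to[0,1]$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put
$$d(\tau)=\exp\int_0^{\ln\tau}a(\epsilon v)\,dv.$$
Then $d(\tau)=\tau$ for $\tau\le e^{1/\epsilon}$, and $d$ is eventually constant. Its derivative $a(\epsilon\ln\tau)\cdot d(\tau)/\tau$ is a product of nonnegative nonincreasing functions, so $d$ is a modulus. The left side of (H1) tends to $2=2d'(0)$ as $\epsilon\to0$, so (H1) holds for small $\epsilon$.

With $\alpha=a(\epsilon\ln\tau)$ and $C=\max|a'|$, we have
$$d(s\tau)/d(\tau)\ge s^\alpha e^{-C\epsilon(\ln s)^2}.$$
Define $R_\epsilon$ in the same way as $R$, but replace $s^\alpha$ by this lower bound and the upper limit $\infty$ by $1/\epsilon$. For $\tau\le\epsilon L/4$ and $w=\lambda/\tau$, the right side of (16) is at least $R_\epsilon(\alpha,\lambda)\,d(\tau)$.

The functions $R_\epsilon$ are continuous and increase to $R$ as $\epsilon\downarrow0$. So the relatively open sets
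$$\{\alpha\in[0,1]:\ \sup_\lambda R_\epsilon(\alpha,\lambda)>1/r\}$$
increase as $\epsilon\downarrow0$. They cover $[0,1]$ because $r>\rho_2$. By compactness, they equal $[0,1]$ for all small $\epsilon$. Fix such an $\epsilon$ that also gives (H1). Then (H2) holds for all $L\ge4\tau_1/\epsilon$.

**The class $\mathcal G_3$.** Take $d(\tau)=\ln(1+\epsilon\tau)$. The left side of (H1), divided by $d'(0)$, tends to $2$ as $\epsilon\to0$. Fix $\epsilon$ so that (H1) holds. Since $d$ is unbounded, we can choose $w\le1/\tau_1$ so small that $S_w\ge3(2d(\tau_1)+1)$ for all large $L$.

Fix $\tau\le\tau_1$. Let $q_{\rm lin}$ and $y_{\rm lin}$ be the periodic solution and the output for the input $b_\tau$ and the response $wq$. On $[0,\tau]$ the input is nondecreasing and rises by $d(\tau)$. Hence
$$y_{\rm lin}(t)\le e^{-wt}y_{\rm lin}(0)+d(\tau)\le-d(\tau)-1\qquad\text{for }0\le t\le\tau.$$

Let $J$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $d(\tau)$ on $[\tau,\infty)$. Keep the input $b_\tau$, and use the response $g_c(q)=wq+J(q-c)$. Its periodic solution $q_c$ satisfies
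$$(q_c-q_{\rm lin})'=-w(q_c-q_{\rm lin})-J(q_c-c),$$
so $-d(\tau)\le w(q_c-q_{\rm lin})\le0$. Thus $q_c(0)$ is a bounded continuous function of $c$, and we can choose $c$ with $q_c(0)=c$.

The corresponding output satisfies $y\le y_{\rm lin}+d(\tau)\le-1$ on $[0,\tau]$. Therefore $q_c(\tau)\ge c+\tau$. Between times $0$ and $\tau$, both $g_c(q_c)$ and $b_\tau$ rise by at least $d(\tau)$. This gives $y(\tau)-y(0)\ge2d(\tau)>d(\tau)/r$, which completes (H2). ∎

### A.5. Proof of Proposition 2

With the surcharge, the game (5) has the common curvature $1+\kappa$. It lies in $\mathcal G_1(\rho)$ for $\rho=\mu/(1+\kappa)$. If $\rho\le\rho_1$, Theorem 1 applies.

If $\rho>\rho_1$, take $\xi=0$ and the averages $z_i$ given by Theorem 2 for $j=1$. The marginal costs are $(1+\kappa)(x_i-\rho z_i)$. So $p/(1+\kappa)$ follows the slow dynamics of Theorem 2, up to a constant change of speed. By Lemma 1(ii), convergence fails from an open set of initial conditions whenever $\beta_k\le\delta\gamma_k$ for all $k$. ∎

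### A.6. Proof of Proposition 3

We have $F_i=C_i'(x_i)+2\delta_ix_i-\theta_i(x_{-i})$. Thus $D_iF_i=C_i''+2\delta_i$ lies between two positive constants, and
$$\sum_{j\ne i}|D_jF_i|\le\delta_i\le\tfrac12D_iF_i.$$
The game lies in $\mathcal G_3(1/2)$, so Theorem 1 applies. ∎

## References

[1] V. Boucher, M. Rendall, P. Ushchev and Y. Zenou. Toward a general theory of peer effects. *Econometrica*, 92, 2024.

[2] A. Cima, A. van den Essen, A. Gasull, E. Hubbers and F. Mañosas. A polynomial counterexample to the Markus–Yamabe conjecture. *Advances in Mathematics*, 131, 1997.

[3] R. deLaubenfels. Inverses of generators. *Proceedings of the American Mathematical Society*, 104, 1988.

[4] C. A. Desoer and C.-A. Lin. Tracking and disturbance rejection of MIMO nonlinear systems with PI controller. *IEEE Transactions on Automatic Control*, 30, 1985.

[5] M. Fréchet. Les dimensions d'un ensemble abstrait. *Mathematische Annalen*, 68, 1910.

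[6] D. Gabay and H. Moulin. On the uniqueness and stability of Nash equilibria in noncooperative games. In *Applied Stochastic Control in Econometrics and Management Science*. North-Holland, 1980.

[7] J. K. Hale. *Ordinary Differential Equations*, Chapter VI. Wiley, 1969.

[8] P. Hartman. *Ordinary Differential Equations*, Chapter IX. Wiley, 1964.

[9] A. Kiselev, F. Nazarov and A. Volberg. Global well-posedness for the critical 2D dissipative quasi-geostrophic equation. *Inventiones Mathematicae*, 167, 2007.

[10] C. Maheshwari, K. Kulkarni, M. Wu and S. S. Sastry. Inducing social optimality in games via adaptive incentive design. arXiv:2204.05507, 2022.

[11] C. Maheshwari, K. Kulkarni, M. Wu and S. Sastry. Adaptive incentive design with learning agents. *IEEE Transactions on Automatic Control*, 71(6):3619–3633, 2026. arXiv:2405.16716.

[12] L. Markus and H. Yamabe. Global stability criteria for differential systems. *Osaka Mathematical Journal*, 12, 1960.

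[13] E. J. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40, 1934.

[14] H. Moulin. Dominance solvability and Cournot stability. *Mathematical Social Sciences*, 7, 1984.

[15] J. W. Simpson-Porco. Analysis and synthesis of low-gain integral controllers for nonlinear systems. *IEEE Transactions on Automatic Control*, 66, 2021. arXiv:2003.01348.

[16] G. Vasileiou, L. Zhang and S. Zhang. Incentive design without hypergradients: A social-gradient method. arXiv:2604.11346, 2026.
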